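# Synchronized pulsing in a fleet of trains subject to energy consumption constraints on short time intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limit on the energy used by a fleet of trains during a peak period does not limit its instantaneous power. An obvious remedy is to limit the energy on each of many short intervals of length $h$. We show that this remedy can fail as badly as possible when trains with constant maximum power minimize their mechanical energy. Suppose the optimal strategies converge, as $h\to0$, to a motion in which every train resumes speedhold after the peak before any train stops. Wherever some train in this motion changes speed under partial power, the optimal controls asymptotically consist of full-power pulses, all at the same end of each interval. There the load maximizes every convex cost among controls with the same limit. The energy saved relative to a true power limit is $Gh+o(h)$, with an explicit constant $G$. On level track, for any fleet that would otherwise cruise through the peak and any constant allowance slightly below its cruising load, we verify the hypothesis and prove that all trains pulse together during nearly the whole peak.

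*MSC 2020:* 49K15, 49J45, 93C95.

*Key words and phrases:* train control, energy consumption constraints, peak power, synchronization.

## 1. Introduction

Howlett, Kapsis and Pudney [9] describe optimal driving strategies for a fleet of trains whose total energy consumption is limited on prescribed time intervals. The purpose of the limits is to relieve the electricity network at times of peak demand. In this paper we ask what the limits do to the *power* drawn by the fleet, and whether that power can be controlled by making the intervals short.

### 1.1. Application

Voltage drop and resistive loss in a supply network depend on instantaneous load. An operator might therefore replace one ten-minute energy allowance by many smaller ones, expecting a flatter load. We show that this can reward the fleet for switching all its motors on and off together. In a three-train example taken from [9], a very small cut in the allowance, imposed on sufficiently short intervals, turns a flat load into one that swings between zero and 3.3 times its former value.

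### 1.2. Preliminary problem description

A fleet of $m$ trains must complete given journeys in a given time. A target load $q(t)$ is specified on a peak period $[a,b]$. We divide this period into $n$ intervals of length $h$. On each interval the fleet may use no more energy than the target load would. We wish to find the load drawn by an energy-optimal fleet, and the energy it saves compared with a fleet whose load may never exceed $q(t)$.

### 1.3. Summary of the main results

The trains need not be identical. Each has a constant maximum power, and the cost is mechanical energy. There are no speed limits, switching costs or regeneration.

Theorem 1 allows smooth gradients and any positive Lipschitz target. It assumes that the limit motion as $n\to\infty$ is *regular*, which means that each train resumes speedhold after the peak before any train stops. Wherever some train in the limit changes speed under partial power, speedhold disappears from the optimal strategies and the trains pulse in phase. The theorem identifies the pulses and gives the first-order saving. Corollary 1 shows that no other way of realizing the same limit is worse there for any convex cost of the load.

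Theorems 2 and 3 concern level track and a constant target $q$ below the load $q^*$ at which the fleet would otherwise cruise through the peak.

- For fixed $n$, and $q$ close enough to $q^*$, the load jumps between zero and the full installed power at all but at most one of the $n+1$ interval endpoints (Theorem 2).
- For fixed $q$ close enough to $q^*$, and $n\to\infty$, regularity is automatic. Every train pulses during nearly the whole peak, and the fleet draws its full installed power for a fraction of the time that does not tend to zero (Theorem 3).

### 1.4. Structure of the paper

Sections 2–4 give the notation, earlier work and model. The proofs are in Section 5, which treats general track first and level track second, and ends with an example. Section 6 concludes.

## 2. Notation

For train $\mathfrak T_j$, $j=1,\dots,m$, we use the following symbols. We omit $j$ when only one train is involved.

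- Position $x_j$, speed $v_j$, mass $M_j$ and kinetic energy $e_j=M_jv_j^2/2$.
- Journey distance $X_j$ and journey time $T$.
- Tractive power $p_j\in[0,A_j]$ and brake setting $\beta_j\in[0,1]$.
- Resistive power $\varphi_j(v)=vr_j(v)$, maximum braking power $B_j(v)=vH_{b,j}(v)$ and gradient force $g_j(x)$.

The fleet load is $P=\sum_jp_j$ and the installed power is $A_\Sigma=\sum_jA_j$. The peak period is $[a,b]\subset(0,T)$. We put $h=(b-a)/n$, $t_k=a+(k-1)h$ and $I_k=(t_k,t_{k+1})$. For a function $u$ on $[a,b]$, the step function $\bar u$ equals the mean of $u$ on each $I_k$.

## 3. Literature review

For the theory of a single train we refer to [1, 2, 11]. On level track without intermediate constraints the optimal strategy is unique. It consists of *maximum acceleration*, possibly *speedhold*, then *coast* and *maximum brake*. Alternating phases of power and coast are familiar from models in which the throttle has only discrete settings [5]. Here the throttle is continuous. Peaks in railway load have been treated by timetabling [4] and by real-time curtailment [3].

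Synchronization is known for other electrical loads. Nazir and Hiskens [14] observe it for thermostatic loads responding to a market price, and Fontes *et al.* [6] derive synchronized switching of such loads from the maximum principle. Le Roux Tardif [12] studies phase locking of computing jobs through a shared feedback throttle.

We use two established ideas. Sums with given marginals are largest in convex order when the terms are comonotone [13], and strict convexity can improve weak convergence to strong convergence [16]. We prove the forms that we need.

### 3.1. Energy consumption constraints

Interval constraints were analysed for one train in [7, 8], and for a fleet with simplified dynamics in [10]. The closest work is [9]. It shows that the fleet shares one weight $w_k$ on each interval, and that the holding speeds satisfy $1+w_k=\varphi'(V_j)/\varphi'(V_{j,k})$. It also shows that the trains switch between maximum acceleration and coast at an endpoint where the weight changes. That description requires each interval to be long enough to contain a speedhold phase. We know of no earlier analysis of short intervals, or comparison with a limit on instantaneous power, for this problem.

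## 4. The basic train model

We use the model of [9] with maximum tractive force $A/v$, as in all the examples of that paper. In terms of kinetic energy the equations of motion are

$$
\dot x=v,\qquad \dot e=p-\beta B(v)-\varphi(v)+g(x)v. \tag{1}
$$

The functions $r$ and $H_b$ are smooth on $[0,\infty)$, and $g$ is smooth and bounded. We assume $H_b>0$, and that $r(v)>0$ and $\varphi''(v)>0$ for $v>0$.

A *strategy* consists, for each train, of measurable controls and a solution of (1) with $v\ge0$ that goes from $(x,v)=(0,0)$ at time $0$ to $(X,0)$ at time $T$. A *speedhold phase* is a closed interval of positive length on which $v$ is a positive constant, $\beta=0$ and $0<p<A$.

Strategies *converge* if their states converge uniformly and their controls converge weak-$*$ in $L^\infty$. The states $(x,e)$ are uniformly bounded and uniformly Lipschitz, and (1) is affine in the controls. Hence every sequence of strategies has a convergent subsequence.

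## 5. The optimal control problem

Let $q$ be positive and Lipschitz on $[a,b]$.

**Problem 1.** Minimize $J=\int_0^TP\,dt$ subject to $\int_{I_k}P\,dt\le\int_{I_k}q\,dt$ for $k=1,\dots,n$.

**Problem 2.** Minimize $J$ subject to $P\le q$ almost everywhere on $[a,b]$.

By compactness each problem has a solution whenever it is feasible. We denote the optimal costs by $J_n$ and $J_\infty$, so that $J_n\le J_\infty$.

A strategy is *regular* if, for some $b_0\in(b,T)$, all speeds are positive on $[a,b_0]$ and each train $\mathfrak T_j$ has a speedhold phase $K_j\subset(b,b_0)$. All the strategies computed in [9] are regular.

### 5.1. The adjoint equations and the optimal controls

Take an optimal strategy for Problem 1 and a compact interval containing $[a,b]$ on which all speeds are positive. Apply the Pontryagin principle [15] there with fixed end states. We obtain a cost multiplier $\nu\in\{0,1\}$, weights $w_k\ge0$ and adjoint variables $(\lambda_j,\eta_j)$ for $(x_j,e_j)$, not all zero. A weight vanishes if its constraint is slack.

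Put $c=\nu+w_k$ on $I_k$ and $c=\nu$ outside the peak. For each train,

$$
p=\begin{cases}A&\text{if }\eta>c,\\0&\text{if }\eta<c,\end{cases}
\qquad\quad \eta\beta=\min(\eta,0), \tag{2}
$$

and

$$
\dot\lambda=-\eta g'(x)v,\qquad Mv\dot\eta=z+\min(\eta,0)B'(v), \tag{3}
$$

where $z=\eta[\varphi'(v)-g(x)]-\lambda$. Thus $\eta$ is the modified adjoint variable of [9]. Differentiation gives

$$
\dot z=[\varphi'(v)-g(x)]\dot\eta+\eta\varphi''(v)\dot v. \tag{4}
$$

The same conditions, with $c=\nu$, hold for a single train on any off-peak interval of positive speed. This is so for both problems.

If the interval contains an off-peak speedhold phase for every train considered, then $\nu=1$. Otherwise (2) gives $\eta_j=0$ on these phases, and (3) makes all the adjoint variables vanish. A positive $w_k$ would then force $P=0$ on $I_k$ and leave its constraint slack, so all multipliers would vanish. It follows that $\eta=1$ and $z=0$ on each off-peak speedhold phase.

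**Lemma 1.** *Suppose (2) and (3) hold on an interval where $\eta>0$ and $0<\varphi(v)-g(x)v<A$. There is a continuous function $\zeta$ with the sign of $\dot\eta$ that strictly increases under full power and strictly decreases during coast. If $c$ is constant, the contact set $\{\eta=c\}$ is empty, a point, or a speedhold phase.*

*Proof.* Put $\zeta=z\exp\left(-\int(\varphi'-g)/(Mv)\,dt\right)$. By (3) and (4), $\dot\zeta$ has the sign of $\dot v$. An excursion of $\eta$ above a constant $c$ would begin with $\zeta\ge0$ and end with $\zeta\le0$, although $\zeta$ strictly increases. An excursion below $c$ is excluded in the same way. Hence the contact set is an interval. In its interior $z=0$, and (4) gives $\dot v=0$. $\square$

### 5.2. Persistence of speedhold

**Lemma 2.** *Suppose a train has an off-peak speedhold phase $K'$ in some reference strategy. There is an interval $K\subset K'$ that is a speedhold phase for this train in every optimal strategy for Problem 1 whose states are sufficiently close to the reference states. The required closeness does not depend on $n$ or $q$.*

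*Proof.* For nearby states, $\varphi(v)-g(x)v$ stays in a fixed compact subset of $(0,A)$ on $K'$. Since the speed is nearly constant, any phase with $p=0$, or with $p=A$ and $\beta=0$, is as short as we please.

Apply (2) and (3) to this train alone on $K'$. System (3) is positively homogeneous with uniformly bounded coefficients. We may therefore shorten $K'$, once and for all, so that the following holds. If $\eta(s)=0$ and $\lambda(s)\ne0$ for some $s\in K'$, then $\dot\eta$ has the sign of $-\lambda(s)$ throughout $K'$.

If $\nu=0$, the adjoint is nonzero and $\eta$ has at most one zero. Then $K'$ consists of at most two of the short phases, which is impossible. Thus $\nu=1$. For the same reason $\eta=1$ somewhere in the first third of $K'$ and somewhere in the last third. Hence $\eta$ is not strictly monotone, and so it has no zero. By Lemma 1 the middle third is a speedhold phase. $\square$

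### 5.3. The cost of redistributing power

**Lemma 3.** *Consider one train in a regular strategy, with speedhold phase $K\subset(b,b_0)$. Suppose $(\lambda,\eta)$ satisfies (3) on $[a,b_0]$, with $\eta\beta=\min(\eta,0)$ and with $\eta=1$ on $K$. Let $\tilde p:[a,b]\to[0,A]$ be measurable, and suppose*

$$
\rho=\max_{t\in[a,b]}\left|\int_a^t(\tilde p-p)\,ds\right|
$$

*is sufficiently small. Then the train can complete its journey using $\tilde p$ on $[a,b]$, with change in cost*

$$
\int_a^b(1-\eta)(\tilde p-p)\,dt+O(\rho^2).
$$

*The estimate is uniform over nearby strategies that satisfy these hypotheses with the same $K$.*

*Proof.* Keep $\beta$ unchanged, and keep $p$ unchanged outside $[a,b]\cup K$. By Gronwall's inequality the state errors $\delta x$ and $\delta e$ are $O(\rho)$ until $K$ begins. On $K$ add a quadratic polynomial in $t$ to the holding speed. Choose it to match the incoming speed and to restore the original position and speed at the end of $K$. Its coefficients are $O(\rho)$, so the required power $\tilde p$ stays in $(0,A)$.

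Linearizing (1) and using (3) gives

$$
\frac{d}{dt}(\eta\,\delta e+\lambda\,\delta x)=\eta(\tilde p-p)+O(\rho^2).
$$

The state errors vanish at $a$ and at the end of $K$. Hence $\int\eta(\tilde p-p)\,dt=O(\rho^2)$ over this range. Subtract this from the change in cost $\int(\tilde p-p)\,dt$, and use $\eta=1$ on $K$. $\square$

### 5.4. The optimal strategies on short intervals

Let optimal strategies for Problem 1, with powers $p_j^n$, converge along some sequence $n\to\infty$ to a regular strategy with powers $p_j$. Let $\eta_j$ solve (3) along the limit, with $\eta_j=1$ on $K_j$. Define

$$
D_j=\{t\in[a,b]:0<p_j(t)<A_j\},\qquad
G=\frac12\sum_{j=1}^m\int_a^b|\dot\eta_j|\,p_j\left(1-\frac{p_j}{A_j}\right)dt.
$$

**Theorem 1.** *In this situation the limit is optimal for Problem 2, and the following statements hold along the sequence.*

*(a) There is a measurable function $\sigma$ on $\bigcup_jD_j$ such that $\dot\eta_j=\sigma$ almost everywhere on each $D_j$. The set $S=\{\sigma\ne0\}$ contains almost every $t\in D_j$ at which $\dot v_j(t)\neq0$.*

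*(b) For $t\in S\cap I_k$ put*

$$
\theta_n(t)=\begin{cases}(t_{k+1}-t)/h&\text{if }\sigma(t)>0,\\(t-t_k)/h&\text{if }\sigma(t)<0,\end{cases}
\qquad
\pi_j^n(t)=A_j\,\mathbf 1\{\theta_n(t)<p_j(t)/A_j\}.
$$

*Then $\int_S|p_j^n-\pi_j^n|\,dt\to0$ for every $j$.*

*(c) $J_\infty-J_n=Gh+o(h)$.*

The phase $\theta_n$ is common to all the trains. The main difficulty in (b) is to show that they do not take turns, using different intervals. We will see that taking turns forfeits part of the saving in (c).

*Proof.* The constraints pass to the limit and give $P\le q$. The cost of the limit is $\lim J_n\le J_\infty$, so it solves Problem 2.

By Lemma 2 we may shorten $K_j$ so that it is a speedhold phase for all large $n$. Thus $\nu=1$ and $(\eta_j^n,z_j^n)=(1,0)$ on $K_j$. Continuous dependence in (3) gives $\eta_j^n\to\eta_j$ in $C^1[a,b_0]$, and the derivatives are uniformly Lipschitz. The braking relation in (2) also passes to the limit. Hence Lemma 3 applies uniformly to the sequence and its limit.

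**Step 1: a common slope.** Let $0\le\tilde p_j\le A_j$ and $\tilde P=\sum_j\tilde p_j\le q$. By (2) and complementary slackness,

$$
\sum_j\int_a^b(\eta_j^n-1)(p_j^n-\tilde p_j)
=\sum_j\int_a^b(\eta_j^n-c^n)(p_j^n-\tilde p_j)+\sum_kw_k^n\int_{I_k}(P^n-\tilde P)\ge0.
$$

Let $n\to\infty$. Since $\tilde p$ is arbitrary, for almost every $t\in[a,b]$,

$$
p(t)\ \text{ maximizes }\ \sum_j(\eta_j(t)-1)u_j\ \text{ subject to }\ 0\le u_j\le A_j,\ \ \sum_ju_j\le q(t). \tag{5}
$$

Therefore $\eta_j\ge1$ almost everywhere on $D_j$, and $\eta_i=\eta_j$ almost everywhere on $D_i\cap D_j$. Lipschitz functions have equal derivatives almost everywhere on a set where they agree, so $\sigma$ exists. Almost everywhere on $D_j\setminus S$ we have $z_j=0$, and hence $\dot z_j=0$. Then (4) gives $\dot v_j=0$. This proves (a).

**Step 2: a lower bound for the saving.** Write $f_j(u)=u(1-u/A_j)/2$. Every measurable $u:I_k\to[0,A_j]$ satisfies

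$$
\left|\int_{I_k}(t-t_k)(u-\bar u)\,dt\right|\le h^2f_j(\bar u). \tag{6}
$$

Indeed, for a given mean the integral is largest for a full-power pulse at the right end and smallest for one at the left end. These pulses give $\pm h^2f_j(\bar u)$.

Start from the limit strategy. On each $I_k$ replace $p_j$ by a full-power pulse $\tilde p_j$ of the same energy. Place it at the right end if $\dot\eta_j(t_k)>0$ and at the left end otherwise. Lemma 3, with $\rho=O(h)$, gives a feasible strategy for Problem 1. Thus

$$
J_\infty-J_n\ge\sum_j\int_a^b\eta_j(\tilde p_j-\bar p_j)+\sum_j\int_a^b(\eta_j-\bar\eta_j)(\bar p_j-p_j)-O(h^2).
$$

The second sum is $o(h)$, because $\eta_j-\bar\eta_j=O(h)$ and $\bar p_j\to p_j$ in $L^1$. In the first sum, expand $\eta_j$ to first order at each $t_k$ and use equality in (6). We obtain

$$
J_\infty-J_n\ge Gh-o(h). \tag{7}
$$

This bound holds as $n\to\infty$ through all integers.

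**Step 3: an upper bound for the saving.** Now start from the $n$th optimal strategy. We replace its powers by their means $\bar p_j^n$ and adjust them to satisfy the pointwise limit. Let $L$ be the Lipschitz constant of $q$. There are two cases on each $I_k$.

If $Lh\le\bar p_j^n\le A_j-Lh$ for some $j$, add $q-\bar q$ to the power of that train. This adjustment is $O(h)$ and has mean zero.

Otherwise $\bar P^n$ lies within $mLh$ of the finite set $Z$ of subset sums of $A_1,\dots,A_m$. Wherever $q<\bar P^n$, multiply all the powers by $q/\bar P^n$. If this changes anything, then $q$ takes the value $\bar P^n$ in the closure of $I_k$, because $\bar P^n\le\bar q$. The total energy removed in this way is therefore at most

$$
h\int_{\{\operatorname{dist}(q,Z)\le(m+1)Lh\}}|\dot q|\,dt.
$$

This is $o(h)$, since $\dot q=0$ almost everywhere on $q^{-1}(Z)$.

The resulting powers $\tilde p_j$ satisfy $\tilde P\le q$ and $\int_a^b(1-\eta_j^n)(\tilde p_j-\bar p_j^n)=o(h)$. Lemma 3 and (6) now give

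$$
J_\infty-J_n\le\sum_j\int_a^b\eta_j^n(p_j^n-\bar p_j^n)+o(h)
\le h\sum_j\int_a^b|\dot\eta_j|f_j(\bar p_j^n)+o(h).
$$

Expand the quadratic $f_j$ about $p_j$. The integral of the linear term tends to zero because $\bar p_j^n\to p_j$ weakly. Hence

$$
J_\infty-J_n\le Gh-h\sum_j\frac1{2A_j}\int_a^b|\dot\eta_j|(\bar p_j^n-p_j)^2\,dt+o(h). \tag{8}
$$

Together (7) and (8) prove (c). They also show that $\bar p_j^n\to p_j$ in measure on $\{\dot\eta_j\ne0\}$.

**Step 4: the pulses.** Let $W$ be a compact subinterval of $(a,b)$ on which $\dot\eta_j>0$. For large $n$, the function $\eta_j^n$ strictly increases on every $I_k$ meeting $W$, while $c^n$ is constant there. By (2),

$$
p_j^n(t)=A_j\,\mathbf 1\{(t_{k+1}-t)/h<\bar p_j^n/A_j\}\quad\text{on }I_k. \tag{9}
$$

Fix $\varepsilon>0$ and replace $\bar p_j^n$ by $p_j(t)$ on the right. This can change the value only where $|\bar p_j^n-p_j|>\varepsilon A_j$, or on a fraction at most $2\varepsilon$ of each interval. By Step 3, (b) holds on $W\cap S\cap D_j$.

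The case $\dot\eta_j<0$ is symmetric, and countably many such intervals $W$ cover almost all of $S\cap D_j$. On $S\setminus D_j$ we have $\pi_j^n=p_j\in\{0,A_j\}$. There weak convergence implies $L^1$ convergence, because $0\le p_j^n\le A_j$. $\square$

### 5.5. The load on the network

**Corollary 1.** *Under the hypotheses of Theorem 1, every continuous function $\Phi$ on $[0,A_\Sigma]$ satisfies*

$$
\int_S\Phi(P^n)\,dt\longrightarrow\int_S\int_0^1\Phi\Big(\sum_jA_j\mathbf 1\{\theta<p_j(t)/A_j\}\Big)\,d\theta\,dt. \tag{10}
$$

*If $\Phi$ is convex, no sequence of power profiles with values in $[0,A_j]$ and the same weak limits $p_j$ gives a larger upper limit.*

*Proof.* At time $t$, number the trains in decreasing order of $p_j(t)/A_j$. Put $s_0=0$ and $s_i=A_1+\dots+A_i$, and define the affine function

$$
\Lambda_t(u)=\Phi(0)+\sum_i[\Phi(s_i)-\Phi(s_{i-1})]\,u_i/A_i.
$$

It equals $\Phi(\sum u_i)$ whenever an initial group of trains is at full power and the others draw none. Thus $\Lambda_t(\pi^n)=\Phi(\sum\pi_j^n)$, and the inner integral in (10) is $\Lambda_t(p(t))$. Theorem 1(b) and weak convergence give (10).

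If $\Phi$ is convex and $0\le u_i\le A_i$, then

$$
\Phi(u_1+\dots+u_i)-\Phi(u_1+\dots+u_{i-1})\le\Phi(s_{i-1}+u_i)-\Phi(s_{i-1})\le[\Phi(s_i)-\Phi(s_{i-1})]\frac{u_i}{A_i}.
$$

Summing gives $\Phi(\sum u_i)\le\Lambda_t(u)$. The integral of the right side over $S$ passes to weak limits. $\square$

### 5.6. A constant allowance on level track

From now on $g_j=0$ and $q$ is constant. We make the following assumption.

**(C)** *Without energy constraints, the optimal strategy of each train is unique and has a speedhold phase at speed $V_j^*$ on a common interval $[a_0,b_0]$, where $a_0<a<b<b_0$. Moreover $0<q<q^*=\sum_j\varphi_j(V_j^*)$.*

In view of the classical theory [1, 2], this says that the trains would otherwise cruise through the peak, with a load above the allowance.

A train that starts from rest always has $\varphi_j(v_j)<A_j$. If it has an off-peak speedhold phase at speed $V_j$, then $\lambda_j=\varphi_j'(V_j)>0$. By (3), $\dot\eta_j<0$ at every zero of $\eta_j$. Hence, at all earlier times in the interval on which (3) holds, $\eta_j$ is positive, there is no braking, Lemma 1 applies, and

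$$
M_jv_j\dot\eta_j=\eta_j\varphi_j'(v_j)-\varphi_j'(V_j). \tag{11}
$$

When it exists, let $V_j(c)$ be the solution of $c\,\varphi_j'(v)=\varphi_j'(V_j)$. The function

$$
F(c)=\sum_j\varphi_j(V_j(c))
$$

is strictly decreasing.

**Lemma 4.** *In an optimal strategy for Problem 1 or Problem 2, it is impossible for every train to have a speedhold phase containing $[a,b]$ in its interior.*

*Proof.* Since $q<q^*$, it suffices to show that the speed $V$ on such a phase equals $V^*$.

First, the train cannot stop at an interior time. Near such a stop there are intervals of arbitrarily small length $\tau$, with equal end speeds, on which it travels a distance $\ell=o(\tau)$. Delete one. Lengthen the off-peak part of the speedhold phase on the same side of the peak by $\tau$, and add to the speed there a fixed smooth bump scaled to have integral $\ell-V\tau$. The journey time, the distance and the power during the peak are unchanged. The cost changes by at most

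$$
[\varphi(V)-V\varphi'(V)]\tau+o(\tau)<0,
$$

which contradicts optimality.

Thus (2) and (3) hold on $(0,a)$ and $(b,T)$. By Lemma 1 and the sign of $\dot\eta$ at its zeros, the train accelerates at full power to $V$, holds that speed, coasts and then brakes. During coast, (11) gives

$$
\eta\varphi(v)=\varphi(V)+\varphi'(V)(v-V).
$$

Braking therefore starts at the classical speed $U=V-\varphi(V)/\varphi'(V)$, which increases with $V$.

The speed profile is the minimum of the full-power curve from rest, the constant $V$, and the coast–brake curve ending at time $T$. Each is nondecreasing in $V$, so the distance is strictly increasing in $V$. The unconstrained optimum has the same form and covers the same distance. Hence $V=V^*$. $\square$

**Lemma 5.** *For $q$ sufficiently close to $q^*$, both problems are feasible. The following statements then hold as $q\uparrow q^*$, uniformly over all $n$, all optimal strategies for Problem 1, and all their limits as $n\to\infty$.*

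*We have $v_j=V_j^*+o(1)$ on $[a_0,b_0]$. Each train holds one speed $V_j$ on two fixed intervals $K_j^-\subset(a_0,a)$ and $K_j^+\subset(b,b_0)$. Between these intervals, $1\le\eta_j\le1+o(1)$ and $\dot\eta_j=o(1)$.*

*Proof.* Apply Lemma 3 to the unconstrained optimum, with $\eta_j=1$ and $\tilde p_j=(q/q^*)p_j$. This shows that Problem 2 is feasible and that $J_\infty$ tends to the unconstrained optimal cost. Compactness and (C) give the uniform convergence of the states. Lemma 2 gives the speedhold phases, and (11) shows that they have the same speed.

Gronwall's inequality in (11) gives $\eta_j-1=o(1)$ and $\dot\eta_j=o(1)$. During an excursion of $\eta_j$ below $1$ the train would coast, since $c\ge1$. The monotonicity of $\zeta$ in Lemma 1 excludes this. All these properties pass to limits. $\square$

### 5.7. A fixed number of intervals

Put $c_k=1+w_k$ for $1\le k\le n$, and $c_0=c_{n+1}=1$. Equal allowances might be expected to produce equal weights. In fact at most one pair of neighbouring weights can be equal.

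**Theorem 2.** *Assume level track, constant $q$ and (C). Consider an optimal strategy for Problem 1 with positive speeds on $[a_0,b_0]$. Suppose each train has speedhold phases in $(a_0,a)$ and $(b,b_0)$, and has $0<\bar p_j<A_j$ on every $I_k$.*

*Then $c_0,\dots,c_{n+1}$ strictly increases and then strictly decreases, apart from at most one tie at its maximum. At each of $t_1,\dots,t_{n+1}$ other than the location of that tie, the load jumps between $0$ and $A_\Sigma$.*

*For fixed $n$, every optimal strategy satisfies the hypotheses when $q$ is sufficiently close to $q^*$.*

*Proof.* For each train, adjoin intervals $I_0$ ending at $a$ and $I_{n+1}$ starting at $b$, just long enough to contain its two speedhold phases. Each $I_k$ has an interior point where $\eta_j=c_k$, since otherwise $p_j$ would be $0$ throughout or $A_j$ throughout.

If $c_{k-1}=c_k$, Lemma 1 gives $\eta_j(t_k)=c_k$. If $c_{k-1}<c_k$, we claim that

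$$
c_{k-1}<\eta_j(t_k)<c_k. \tag{12}
$$

Suppose $\eta_j(t_k)\ge c_k$. The train has used full power since its last contact in $I_{k-1}$, where $\zeta\ge0$, so $\zeta(t_k)>0$. It then remains at full power with $\eta_j>c_k$ throughout $I_k$, a contradiction.

Suppose instead that $\eta_j(t_k)\le c_{k-1}$. The train coasts until its first contact in $I_k$, where $\zeta\ge0$, so again $\zeta(t_k)>0$. Going backwards gives $\eta_j<c_{k-1}$ throughout $I_{k-1}$, another contradiction.

This proves (12), and the case $c_{k-1}>c_k$ is symmetric. By (2), the load jumps between $A_\Sigma$ and $0$ wherever the weights differ.

Let $1\le k\le n$ and suppose $c_k\ge\max(c_{k-1},c_{k+1})$. Then $\eta_j\le c_k$ at both ends of $I_k$, and hence throughout by Lemma 1. At an interior contact $\dot\eta_j=0$, so $v_j=V_j(c_k)$. Each train either holds this speed or coasts. Thus $\bar P\le F(c_k)$ on $I_k$, with strict inequality if $c_{k-1}<c_k$. In the same way, $\bar P\ge F(c_k)$ on $I_k$ if $c_k\le\min(c_{k-1},c_{k+1})$.

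By Lemmas 1 and 4, some weight is positive. On the first interval where the maximum $c_{\max}$ occurs, the constraint is active, so $q<F(c_{\max})$. If $c_k\le\min(c_{k-1},c_{k+1})$ for some $1\le k\le n$, we would have

$$
q\ge F(c_k)\ge F(c_{\max})>q.
$$

Hence $c_k\le c_{k-1}$ always implies $c_{k+1}<c_k$, which gives the stated shape.

Finally, for fixed $n$, Lemma 5 and integration of (1) give $\bar p_j\to\varphi_j(V_j^*)\in(0,A_j)$ as $q\uparrow q^*$. Lemma 5 supplies the other hypotheses. $\square$

### 5.8. Synchronization of the whole fleet

Let $d_j=\varphi_j(V_j^*)/A_j\in(0,1)$ be the fraction of its maximum power that $\mathfrak T_j$ needs for cruising.

**Theorem 3.** *Assume level track, constant $q$ and (C). For each sufficiently small $\delta>0$ there is $q_0<q^*$ such that the following statements hold whenever $q_0<q<q^*$.*

*(a) Every limit of optimal strategies for Problem 1 as $n\to\infty$ is regular and has $P=q$ almost everywhere on $[a,b]$. Almost every $t\in[a+\delta,b-\delta]$ belongs to $S$ and to every $D_j$, and satisfies $|p_j(t)/A_j-d_j|<\delta$.*

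*(b) The ratio $(J_\infty-J_n)/h$ converges to a positive limit.*

*(c) For all sufficiently large $n$, every optimal strategy for Problem 1 has load $A_\Sigma$ during at least a fraction $\min_jd_j-\delta$ of the peak. It has load zero during at least a fraction $1-\max_jd_j-\delta$.*

*Proof.* Take any limit strategy. It is regular by Lemma 5. In Steps 1–3 the symbols $o$ and $O$ refer to $q\uparrow q^*$ and are uniform over such limits.

The off-peak switching law passes to the limit. By Lemmas 1 and 5, each train approaches $a$ by holding $V_j$ and then using full power for a time that may be zero. In particular, $\dot\eta_j(a)>0$ if $\eta_j(a)>1$. Similarly, $\dot\eta_j(b)<0$ if $\eta_j(b)>1$.

Differentiating (11) gives

$$
M_jv_j\ddot\eta_j=\varphi_j'(v_j)\dot\eta_j+[\eta_j\varphi_j''(v_j)-M_j\dot\eta_j]\,\frac{p_j-\varphi_j(v_j)}{M_jv_j}. \tag{13}
$$

With $N_j=M_j^2V_j^2/\varphi_j''(V_j)$, this implies

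$$
N_j\ddot\eta_j=p_j-\varphi_j(V_j)+o(1). \tag{14}
$$

Where $P<q$, condition (5) puts every train with $\eta_j>1$ at full power. Almost everywhere on $\{\eta_j=1\}$, equation (11) gives $v_j=V_j$, and hence $p_j=\varphi_j(V_j)$. Therefore

$$
\min\{q,F(1)\}\le P\le q\quad\text{almost everywhere on }[a,b]. \tag{15}
$$

It follows that the weighted mean $y=\sum N_j\eta_j/\sum N_j$ satisfies $\ddot y=o(1)$ on $[a,b]$.

**Step 1: the adjoint variables coincide.** Put $Y=\max_j\eta_j$, and suppose $Y(s)>y(s)$ at some $s\in(a,b)$. The trains attaining $Y(s)$ form a proper subset $R$ of the fleet. Near $s$, condition (5) gives them total power $\min\{q,\sum_RA_j\}$. This exceeds $\sum_R\varphi_j(V_j)$ by at least a fixed positive amount.

By (14), their weighted mean $y_R$ satisfies $\ddot y_R\ge\kappa$ near $s$, for a fixed $\kappa>0$. Also $y_R\le Y$, with equality at $s$. Hence, for any $s'$, none of the functions

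$$
Y,\qquad Y-y,\qquad Y-y-\kappa(t-s')^2/4
$$

has a local maximum at $s$.

Take $s'\in[a+\delta,b-\delta]$. Since $Y-y=o(1)$, the third function is negative at $a$ and $b$. It cannot have a positive maximum, so $Y(s')=y(s')$. The second function shows that $\{t\in[a,b]:Y=y\}$ is an interval $[a',b']$. As $\delta$ is arbitrary, $a'-a=o(1)$ and $b-b'=o(1)$.

On $[a',b']$ every $\eta_j$ equals $y$. By (14), $p_j/A_j=d_j+o(1)$ there.

**Step 2: an equation for the common adjoint.** Put $\omega=\max_{[a,b]}Y-1$. Then $\omega=o(1)$, and $\omega>0$ by Lemma 4. The maximum is not attained at $a$ or $b$. By Step 1 it is attained at some $t^*\in(a,b)\cap[a',b']$.

All the $\eta_j$ have a maximum at $t^*$, so $v_j(t^*)=V_j(1+\omega)$. Near $t^*$ we have $P=q$ by (5). Equation (13) then gives positive constants $N_j^*$ such that

$$
\sum_jN_j^*\ddot\eta_j=q-F(1+\omega)+O(|t-t^*|).
$$

Since $t^*$ is a maximum, $q\le F(1+\omega)<F(1)$. By (15), $P=q$ almost everywhere in the peak.

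On $[a',b']$, the implicit function theorem and (11) express each $v_j$ as a smooth function of $(y,\dot y)$. Solve (13) for $p_j$ and use $\sum p_j=q$. The result is a smooth autonomous equation

$$
\ddot y=\Psi(y,\dot y), \tag{16}
$$

in which $\Psi(y,0)$ has the sign of $q-F(y)$.

**Step 3: the fleet cannot settle at constant speeds.** Suppose $q=F(1+\omega)$. Uniqueness for (16) gives $y=1+\omega$ on $[a',b']$.

On $[a,b]$ we have $0\le\eta_j-1\le\omega$ and $\ddot\eta_j=O(1)$. Taylor's formula with step $\sqrt\omega$ gives $\dot\eta_j=O(\sqrt\omega)$. Put $\xi_j=e_j-M_jV_j^2/2$. Equation (11) gives first $\xi_j=O(\sqrt\omega)$, and then

$$
\xi_j=N_j\dot\eta_j+O(\omega). \tag{17}
$$

Hence $\xi_j$, and therefore $\varphi_j(v_j)-\varphi_j(V_j)$, has integral $O(\omega)$ over every subinterval of the peak.

Now $q=F(1)+O(\omega)$, and $\xi_j(a')=O(\omega)$ by (17). Integrate

$$
\sum_j\dot\xi_j=q-\sum_j\varphi_j(v_j)
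$$

backwards from $a'$. We obtain $\sum_j\xi_j=O(\omega)$ on $[a,a']$. By (17), $\dot y=O(\omega)$ there.

Each $\xi_j(a)$ is nonnegative, so each is $O(\omega)$. The full-power phase before $a$ therefore lasts $O(\omega)$. It begins with $\eta_j=1$ and $\dot\eta_j=0$, so $\eta_j(a)-1=O(\omega^2)$. Consequently

$$
\omega=y(a')-1=O(\omega^2)+(a'-a)\,O(\omega)=o(\omega).
$$

This is impossible for $q$ close to $q^*$.

Thus $q<F(1+\omega)\le F(y)$. By (16), $\ddot y<0$ at every zero of $\dot y$ in $[a',b']$, so $t^*$ is the only such zero. This proves (a).

**Step 4: the saving and the load.** Fix $q$. Choose a sequence along which $(J_\infty-J_n)/h$ tends to its upper limit, and a subsequence along which optimal strategies converge. By Theorem 1(c), the upper limit is the constant $G$ of that limit strategy. By (7), the lower limit is at least $G$. Part (a) gives $G>0$, which proves (b).

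For (c), apply (a) with a smaller tolerance in place of $\delta$. Along any convergent sequence, (9) or its mirror image eventually holds for all trains on each compact subinterval of $(a',b')\setminus\{t^*\}$. On each corresponding $I_k$ the load is $A_\Sigma$ for the fraction $\min_j\bar p_j^n/A_j$ and zero for the fraction $1-\max_j\bar p_j^n/A_j$. The means converge in measure to $p_j$. Since every sequence of optimal strategies has a convergent subsequence, (c) follows. $\square$

**Remark 1.** Write $y=1+w(t)$ on $[a',b']$. Equation (11) becomes

$$
(1+w)\varphi_j'(v_j)-M_jv_j\dot w=\varphi_j'(V_j).
$$

On short intervals this replaces the holding-speed rule of [9]. The additional term vanishes only at $t^*$. Before $t^*$ the pulses lie at the end of each interval, and after $t^*$ they lie at the start.

**Example 1.** Take the three trains of [9, Example 2], each of mass $M$, with $A=3M$, $H_b=0.3M$ and

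$$
r(v)=M(6.75\times10^{-3}+5\times10^{-5}v^2)
$$

in SI units. They travel 60, 55 and 50 km in 2400 s, and the peak is $[750,1350]$ s. The unconstrained holding speeds, reported in [9, Example 3], are approximately 26.68, 24.41 and 22.16 m/s. Each train accelerates for less than 200 s and coasts and brakes for less than 600 s, so the peak lies within every speedhold phase.

We find $q^*\approx2.72M$ W and $(d_1,d_2,d_3)\approx(0.377,0.297,0.231)$. Let $n\to\infty$ and then $q\uparrow q^*$. Theorem 3 and Corollary 1 give the distribution of the load in Table 1.

*Table 1. Limiting distribution of the load in Example 1.*

| Trains at full power | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Load (W) | $0$ | $3M$ | $6M$ | $9M$ |
| Fraction of the peak | 62% | 8% | 7% | 23% |

Without the constraints the load is constant and equal to $q^*$. With them, its maximum is about $3.3q^*$ and its mean square is about $3.0(q^*)^2$. $\square$

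## 6. Conclusions

When the limit is regular, energy allowances on short intervals approximate a power limit in cost and in motion, but they need not approximate it in load. Each train gains by moving its consumption to one end of each interval, and the shared allowance makes all the trains choose the same end. On level track this happens for every fleet that would otherwise cruise through the peak, under any sufficiently mild constant allowance. The gain is only of order $h$, whereas the distortion of the load does not diminish as $h\to0$. An operator who already uses short intervals can therefore impose the power limit itself at little further cost.

We have not found an explicit value for the threshold $q_0$. For severe limits, regularity remains a hypothesis. Motor losses and switching costs would oppose very rapid pulsing, and their effect on the synchronization is still to be determined.

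## References

[1] A. Albrecht, P. Howlett, P. Pudney, X. Vu and P. Zhou (2016). The key principles of optimal train control, Part 1. *Transportation Research Part B* **94**, 482–508.

[2] A. Albrecht, P. Howlett, P. Pudney, X. Vu and P. Zhou (2016). The key principles of optimal train control, Part 2. *Transportation Research Part B* **94**, 509–538.

[3] M. L. Ambrus, X. Liu, S. Hillmansen and Z. Tian (2026). Real-time location-aware demand-shaping for power-constrained AC railway corridors. arXiv:2607.04406.

[4] A. Bärmann, A. Martin and O. Schneider (2020). Efficient formulations and decomposition approaches for power peak reduction in railway traffic via timetabling. *Optimization Online*, preprint 7996.

[5] J. Cheng and P. G. Howlett (1992). Application of critical velocities to the minimisation of fuel consumption in the control of trains. *Automatica* **28**, 165–169.

[6] F. A. C. C. Fontes, A. Halder, J. Becerril and P. R. Kumar (2019). Optimal control of thermostatic loads for planning aggregate consumption: characterization of solution and explicit strategies. arXiv:1903.00988.

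[7] P. Howlett, P. Pudney and A. Albrecht (2023). An optimal train journey with bounds on energy consumption during specified intermediate time intervals. *Journal of Rail Transport Planning and Management* **27**, 100391.

[8] P. Howlett, M. Kapsis and P. Pudney (2025). Optimal driving strategies for trains on level track with bounds on energy consumption during specified intermediate time intervals. *Journal of Rail Transport Planning and Management* **36**, 100550.

[9] P. Howlett, M. Kapsis and P. Pudney (2026). Optimal driving strategies for a fleet of trains. arXiv:2602.16205.

[10] M. Kapsis, P. Pudney, P. Howlett, P. Zhou and A. Albrecht (2025). Reducing energy during specified time intervals for multiple trains using simple train models. *ANZIAM Journal* **67**, e30.

[11] E. Khmelnitsky (2000). On an optimal control problem of train operation. *IEEE Transactions on Automatic Control* **45**, 1257–1266.

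[12] B. Le Roux Tardif (2026). Do co-located AI training jobs synchronize? Load-dependent throttling as a coupling mechanism for phase-locking behind a shared power cap. arXiv:2607.19638.

[13] I. Meilijson and A. Nádas (1979). Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* **16**, 671–677.

[14] M. S. Nazir and I. A. Hiskens (2017). Load synchronization and sustained oscillations induced by transactive control. arXiv:1702.04863.

[15] R. Vinter (2000). *Optimal Control*. Birkhäuser, Boston.

[16] A. Visintin (1984). Strong convergence results related to strict convexity. *Communications in Partial Differential Equations* **9**, 439–466.
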